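\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax optimal decision tree-based estimation of the overlap of two multivariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree-based estimator of the overlap of two distributions on $\R^d$ is shown to converge completely, with no assumption on the distributions.
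When an optimal classifier is a tree of given depth with halfspace splits, the minimax error is determined up to a constant factor for every $d\ge3$, every sample size and every margin exponent.
The estimator attains it without knowing the depth or the exponent.
Matching bounds are also proved for two other families of trees.
\end{abstract}

\section{Introduction}
The overlap of two distributions is the mass that their densities share. When the densities are weighted by class probabilities, it equals the Bayes error.
Kernel estimators of the overlap are studied in \cite{SS,ALW}.
Johno and Nakamoto \cite{JN} estimated it by a best split of the real line and proved complete convergence (see also \cite{KJN}).
Their theorem requires continuous densities, finitely many coincidence points and a known number of crossover points, and it gives no rate.

We remove these assumptions, pass to $\R^d$, and find the optimal rate.
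Suppose that an optimal classifier is a tree of depth $D\ge3$ with halfspace splits, that $d\ge3$, and that the margin condition holds with exponent $\alpha\ge0$ (no restriction if $\alpha=0$).
Our main result is that the minimax mean absolute error from $N$ observations has order
\begin{equation}\label{main}
\min\left\{1,\ \frac1{\sqrt N}+\left(\frac{d\,2^D}{N}\right)^{\frac{1+\alpha}{2+\alpha}}\right\},
\end{equation}
with constants independent of $d$, $D$ and $N$. One estimator attains this rate for all $D$ and $\alpha$.

Up to logarithmic factors, the upper bound is what the theory of empirical risk minimization predicts \cite{DGL,MN,Mas,XGT}, and we prove it with the tools of that theory.
The principal contribution is the lower bound.
It does not follow from lower bounds for classification, because the optimal risk can be easier to estimate than an optimal classifier.
On an alphabet of $S$ letters, for example, the plug-in error $\sqrt{S/N}$ can be reduced to $\sqrt{S/(N\log N)}$, which is optimal if $N\gtrsim S/\log S$ and $\log N\lesssim\log S$ \cite{VV,JHW}.
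Embedding an alphabet in a shattered set therefore loses a logarithm, as do the lower bounds of \cite{BFH} for testing trees.
That loss was recently removed for the different problem of testing whether noiseless labels come from a halfspace \cite{CFHPS}.
Formula \eqref{main} shows that, for the overlap, no logarithmic gain over the tree estimator is possible from dimension three on.
The proof hides a tree along an unpredictable lattice path.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:ana} treats population quantities, and Section~\ref{sec:num} defines the estimators and states the theorems. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and open questions.

\section{Preliminaries}\label{sec:pre}
Let $(X,Y)$ have distribution $P$ on $\R^d\times\{1,2\}$, and let $\mu$ be the law of $X$.
Put $\pi_j=P(Y=j)$ and
\[
\eta(x)=P(Y=1\mid X=x)-P(Y=2\mid X=x).
\]
If $f_1,f_2$ are the class densities with respect to a dominating measure, the {\em overlap} is
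\[
\rho=\rho(P)=\int\min\{\pi_1f_1,\pi_2f_2\}=\frac12\int(1-|\eta|)\,d\mu .
\]
This is the quantity $\rho(\pi_1f_1,\pi_2f_2)$ of \cite{JN}.

\begin{definition}
A {\em tree} is a finite rooted binary tree with a set $\{x\mid v\cdot x\le b\}$ at each internal node and a label in $\{1,2\}$ at each leaf. We allow $v=0$.
A point moves to the left child if it lies in the set and to the right child otherwise, so the tree defines a classifier $g:\R^d\to\{1,2\}$.
A {\em coordinate tree} uses only sets $\{x\mid x_i\le b\}$.
\end{definition}

\begin{definition}
We let $(\T_n)_{n\ge1}$ be any one of the following families, with the indicated numbers $V_n$.
\begin{center}
\begin{tabular}{lll}
(I) & trees of depth at most $\log_2n$, & $V_n=dn$;\\
(II) & trees with at most $n$ leaves, & $V_n=dn\log_2(2n)$;\\
(III) & coordinate trees with at most $n$ leaves, & $V_n=n\log_2(2d)$.
\end{tabular}
\end{center}
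\end{definition}

\begin{definition}
Fix $\kappa\ge2$. Following \cite{Tsy}, we say that $P$ satisfies the {\em margin condition} with exponent $\alpha\ge0$ if
\begin{equation}\label{margin}
\mu(|\eta|\le t)\le(\kappa t)^\alpha\qquad(t>0).
\end{equation}
Every $P$ satisfies it with $\alpha=0$. We write $\gamma=(1+\alpha)/(2+\alpha)$.
\end{definition}

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend at most on $\alpha$ and $\kappa$.

\section{Analytical framework}\label{sec:ana}
Let $R(g)=P(g(X)\ne Y)$, and let $g^*$ equal $1$ where $\eta\ge0$ and $2$ elsewhere. Then $R(g^*)=\rho$, and
\begin{equation}\label{excess}
\EE(g):=R(g)-\rho=\int_{\{g\ne g^*\}}|\eta|\,d\mu .
\end{equation}
Consequently,
\begin{equation}\label{dis}
\mu(g\ne g^*)\le\mu(|\eta|\le t)+\EE(g)/t\qquad(t>0).
\end{equation}
Put $\rho_n=\inf_{g\in\T_n}R(g)$.

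\begin{proposition}\label{approx}
For every $P$, the sequence $\rho_n$ decreases to $\rho$.
\end{proposition}
\begin{proof}
The sets on which a coordinate tree takes the value $1$ form an algebra that generates the Borel sets. Hence they approximate $\{g^*=1\}$ in $\mu$-measure.
Each coordinate tree belongs to $\T_n$ for large $n$, so the claim follows from \eqref{excess}.
\end{proof}

\begin{definition}
Let $\mathcal P_{n,\alpha}$ be the set of all $P$ that satisfy \eqref{margin} and have $R(g)=\rho$ for some $g\in\T_n$.
\end{definition}

\begin{remark}\label{line}
In the setting of \cite{JN}, $d=1$, $\pi_1,\pi_2>0$, the Lebesgue densities are continuous, and $\pi_1f_1-\pi_2f_2$ has finitely many zeros. The zeros $c_1<\dots<c_k$ at which it changes sign are the {\em crossover points}.
For family (III) we then have $\rho_{k+1}=\rho$, and $\rho_n>\rho$ for $n\le k$.
The strict inequality is clear for $n=1$, and otherwise is \cite[Corollary A.7 and Lemma A.20]{JN}.
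\end{remark}

We shall need the following counting bound. For family (III), compare the bound $Cn\log(2nd)$ in \cite{LLM}.

\begin{lemma}\label{vc}
The Vapnik--Chervonenkis (VC) dimension of $\T_n$ is at most an absolute constant times $V_n$.
\end{lemma}
\begin{proof}
Suppose that $m$ points are shattered. There are at most $8^n$ choices of a binary tree and its leaf labels; fix one.
Divide the points at random from the root downwards, in such a way that a possible division at a node $v$ has probability at least $1/p_v$, with $p_v$ specified below.
The probabilities of all outcomes sum to one, so the number of outcomes is at most $\max\prod_vp_v$. Thus
\begin{equation}\label{count}
2^m\le8^n\max\prod_vp_v .
\end{equation}

Let $q=d+1$. If $m_v$ points reach $v$, Sauer's lemma allows $p_v=[e(1+m_v/q)]^q$.
Write $m=xqn$. For (II), \eqref{count} gives $x\log2\le C+\log(1+xn)$, so $x\le C\log(2n)$.
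For (I), the nodes at depth $i$ receive disjoint sets of points. By concavity,
\[
\sum_v\log(1+m_v/q)\le\sum_{0\le i<\lfloor\log_2n\rfloor}2^i\log(1+xn2^{-i})\le n[C+\log(1+x)],
\]
and \eqref{count} gives $x\le C$.

For (III), let $r_v$ be the size of the smaller part of the division at $v$.
At most $2d$ divisions have a given value of $r_v$, so we may take $p_v=4d(1+r_v)^2$.
For $r\ge1$, the nodes that receive at least $r$ points form a subtree with at most $m/r$ terminal nodes, and hence at most $m/r$ branching nodes.
The $i$th largest $r_v$ is therefore at most $m/i$, and
\[
\prod_v(1+r_v)\le\binom{m+n}{n}\le[e(1+m/n)]^n .
\]
Now \eqref{count} gives $m/n\le C\log(2d)$.
\end{proof}

\section{Numerical framework}\label{sec:num}
Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d.\ with distribution $P$, where $N\ge3$.
Write $\wh R_N(g)$ for the fraction of these observations that $g$ misclassifies.

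\begin{definition}
Put $\wh\rho_{n,N}=\min_{g\in\T_n}\wh R_N(g)$.
For $d=1$ and family (III), this is the estimator of \cite{JN} with $n-1$ split points.
\end{definition}

The next estimator does not use $n$. It is based on hold-out selection, which is known to adapt to the margin \cite[Section 8.5]{Mas}.

\begin{definition}\label{est}
Divide the sample into three blocks whose sizes differ by at most one. For each of the three cyclic orders of the blocks, do the following.
\begin{enumerate}
\item For $j=0,\dots,\lceil\log_2N\rceil$, let $g_j\in\T_{2^j}$ minimize the error rate on the first block.
\item Let $\wh R$ be the error rate on the second block and $m$ the size of that block. Among the $g_j$, let $g'$ minimize $\wh R(g_j)$, and let $g''$ minimize $\wh R(g_j)+2\sqrt{j/m}$.
\item Count the errors of $g'$ and of $g''$ on the third block, and record the smaller count.
\end{enumerate}
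Let $\wh\rho_N$ be the sum of the three recorded counts, divided by $N$.
\end{definition}

\begin{theorem}\label{complete}
There are absolute constants $c,C$ such that, for every $P$, $n\ge1$ and $u>0$,
\[
\PP\left(|\wh\rho_N-\rho|>\rho_n-\rho+C\sqrt{V_n/N}+u\right)\le Ce^{-cNu^2}.
\]
In particular, $\wh\rho_N$ converges completely to $\rho$ for every $P$; that is, $\sum_N\PP(|\wh\rho_N-\rho|>\epsilon)<\infty$ for all $\epsilon>0$.
\end{theorem}

\begin{corollary}\label{cross}
In the setting of Remark~\ref{line}, use family (III) and put
\[
\wh k=\min\{i\ge0\mid\wh\rho_{i+1,N}\le\wh\rho_N+N^{-1/3}\}.
\]
Let $\wh v$ be the vector of split points of \cite[Definition 4.2]{JN}, computed with $\wh k$ points. Then, for all $\epsilon>0$,
\[
\sum_N\PP\left(\wh k\ne k\ \text{ or }\ \|\wh v-(c_1,\dots,c_k)\|>\epsilon\right)<\infty .
\]
\end{corollary}

Thus both convergence theorems of \cite{JN} hold without knowledge of $k$. The next two theorems are the main result.

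\begin{theorem}\label{upper}
If $P$ satisfies \eqref{margin}, then for every $n\ge1$,
\[
\E|\wh\rho_N-\rho|\le C\left[\rho_n-\rho+N^{-1/2}+(V_n/N)^\gamma\right].
\]
The same bound holds for $\wh\rho_{n,N}$.
\end{theorem}

\begin{theorem}\label{lower}
Let $n\ge8$ and $\alpha\ge0$. Assume $d\ge3$ for family {\rm(I)}, $d\ge9$ for family {\rm(II)}, and $d\ge(\log_2n)^2$ for family {\rm(III)}. Then, for every $N$ and every estimator $\widetilde\rho$,
\[
\sup_{P\in\mathcal P_{n,\alpha}}\E|\widetilde\rho-\rho(P)|\ge c\min\left\{1,\ N^{-1/2}+(V_n/N)^\gamma\right\}.
\]
This remains true if $f_1,f_2$ are required to be compactly supported $C^\infty$ densities on $\R^d$.
\end{theorem}

On $\mathcal P_{n,\alpha}$ we have $\rho_n=\rho$, and our estimators take values in $[0,1]$. Hence the two bounds match. Family (I) with $n=2^D$ gives \eqref{main}.

\begin{theorem}\label{normal}
Assume one of the following.
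\begin{itemize}
\item[\rm(a)] $P$ is fixed, $\mu(\eta=0)=0$, and $\rho_n=\rho$ for some $n$.
\item[\rm(b)] $\alpha>0$ is fixed, $d$, $n$ and $P\in\mathcal P_{n,\alpha}$ may depend on $N$, and $V_n=o(N^{\alpha/(2+2\alpha)})$.
\end{itemize}
Then $\sqrt N\,[\wh\rho_N-\wh R_N(g^*)]\to0$ in probability.
Hence, if $\rho(P)\to\rho_\infty$, then $\sqrt N\,[\wh\rho_N-\rho(P)]$ is asymptotically normal with mean $0$ and variance $\rho_\infty(1-\rho_\infty)$.
\end{theorem}

Theorem~\ref{lower} is proved in Appendix~\ref{appC}, and the other results in Appendix~\ref{appA}. Appendix~\ref{appB} deals with ties and measurability.

\section{Examples}\label{sec:ex}
The following consequences are analytic; we report no simulations.

Every pair in the setting of \cite{JN} satisfies Theorem~\ref{normal}(a).
If $\rho>0$, the interval $\wh\rho_N\pm1.96\sqrt{\wh\rho_N(1-\wh\rho_N)/N}$ therefore has asymptotic level $95\%$, and it does not use the number of crossover points.
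The two pairs simulated in \cite{JN} have $\rho\simeq0.145$ and $\rho\simeq0.362$. At $N=10000$, the asymptotic standard errors are $0.0035$ and $0.0048$.

Next, consider trees of depth $D\ge3$ in dimension $d\ge3$.
Without a margin condition, the number of observations needed for a small error $\epsilon$ is of order $d2^D/\epsilon^2$.
If $\alpha=1$, as is typical when the densities cross transversally, the error can be $O(N^{-1/2})$ uniformly over the class if and only if $d2^D=O(N^{1/4})$.

\section{Conclusion}\label{sec:con}
The overlap can be estimated by decision trees in any dimension without prior information, and the resulting rate is optimal in the ranges of Theorem~\ref{lower}.
Some restriction such as $P\in\mathcal P_{n,\alpha}$ is needed for a rate, since convergence can otherwise be arbitrarily slow \cite{ADG}.
Two questions are not settled here.
\begin{enumerate}
\item The upper bounds hold for every $d$, but we do not claim that they are optimal outside those ranges. This applies in particular to $d\le2$, and to coordinate trees with $d$ fixed and $n\to\infty$.
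\item The estimators use exact minimization over trees. We have not studied whether a fast algorithm attains the same rates.
\end{enumerate}

\appendix
\section{Additional proofs: upper bounds}\label{appA}
By Appendix~\ref{appB}, we may treat $\T_n$ as countable. Put $\wh\EE(g)=\wh R_N(g)-\wh R_N(g^*)$.

Let $\mathcal G$ be a countable class of classifiers with VC dimension at most $V$, where $V\ge1$. For a Borel set $S\subset\R^d$, let $Z$ be the supremum over $g\in\mathcal G$ of the absolute difference between the empirical and true means of
\[
(\1_{\{g(X)\ne Y\}}-\1_{\{g^*(X)\ne Y\}})\1_S(X).
\]
Suppose that $\mu(S)\le b$ and that $\mu(S\cap\{g\ne g^*\})\le\sigma^2\le b$ for all $g\in\mathcal G$. With $\Lambda=\log(eb/\sigma^2)$, we have
\begin{equation}\label{maximal}
\E Z\le C\left(\sigma\sqrt{V\Lambda/N}+V\Lambda/N\right),\qquad(\E Z^2)^{1/2}\le C(\E Z+1/N).
\end{equation}
The first inequality is the local maximal inequality for VC classes with envelope $\1_S$; see \cite{GK} and \cite[Corollary 5.1]{CCK}. The second is the Hoffmann-J{\o}rgensen inequality \cite[Proposition A.1.6]{VW}.

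\begin{lemma}\label{local}
Assume \eqref{margin}, and put $W=\sup_{g\in\mathcal G}\,(|\wh\EE(g)-\EE(g)|-\EE(g)/2)_+$. Then $\E W\le C(V/N)^\gamma$.
If $\wh g$ minimizes $\wh R_N$ on $\mathcal G$ and $\delta=\inf_{\mathcal G}\EE$, then
\begin{equation}\label{erm}
\EE(\wh g)\le3\delta+4W,\qquad|\wh\EE(\wh g)|\le\tfrac32\delta+W.
\end{equation}
\end{lemma}
\begin{proof}
The inequalities $\EE/2-W\le\wh\EE\le3\EE/2+W$ give \eqref{erm}.
Since $W\le2$, we may assume $V<N$. Define $t_0$ by $t_0^{2+\alpha}=V/N$, and put $t_i=2^it_0$, up to the first $i$ with $t_i\ge1$. Let
\[
Z_i=\sup\{|\wh\EE(g)-\EE(g)|\mid g\in\mathcal G,\ \EE(g)\le t_i^{1+\alpha}\},
\]
with $\sup\emptyset=0$. Fix $t=t_i$. Divide $\R^d$ into $S_0=\{|\eta|\le t\}$ and the sets $S_j=\{2^{j-1}t<|\eta|\le2^jt\}$ for $1\le j\le\log_2(2/t)$.
By \eqref{margin} and \eqref{excess}, we can apply \eqref{maximal} on $S_j$ with
\[
b=2(\kappa2^jt)^\alpha,\qquad\sigma^2=2^{1-j}(\kappa t)^\alpha,\qquad\Lambda\le C(j+1).
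\]
Summing over $j$, and using $\log^2(4/t)\le C/t_0$, we obtain
\[
(\E Z_i^2)^{1/2}\le C\left[\sqrt{Vt^\alpha/N}+(V/N)\log^2(4/t)\right]\le C\,2^{i\alpha/2}t_0^{1+\alpha}.
\]
Now $W\le Z_0+\sum_{i\ge1}(Z_i-t_{i-1}^{1+\alpha}/2)_+$, and $(z-a)_+\le z^2/a$ for $a>0$. Hence
\[
\E W\le Ct_0^{1+\alpha}\sum_{i\ge0}2^{-i}\le C(V/N)^\gamma.\qedhere
\]
\end{proof}

The estimator $\wh\rho_N$ is a weighted average of three recorded error rates, and each block has at least $N/5$ observations.
It therefore suffices to study one cyclic order. Let $r$ be its recorded error rate.

\begin{proof}[Proof of Theorem~\ref{complete}]
The inequality is trivial for $n>N$, since $V_n\ge n$. Otherwise put $j=\lceil\log_2n\rceil$, so that $V_{2^j}\le4V_n$ and $j\le V_n$.
Let $\Delta$ be the supremum over $\T_{2^j}$ of the absolute difference between $R$ and the error rate on the first block. Then
\[
\EE(g_j)\le\rho_n-\rho+2\Delta .
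\]
Lemma~\ref{vc} and \eqref{maximal} give $\E\Delta\le C\sqrt{V_n/N}$. The bounded differences inequality gives $\PP(\Delta>\E\Delta+u)\le e^{-cNu^2}$.

On the second block, put $U=\max_i(|\wh R(g_i)-R(g_i)|-\sqrt{i/m})_+$. By Hoeffding's inequality, applied conditionally on the first block,
\[
\PP(U>u)\le\sum_{i\ge0}2e^{-2i-2mu^2}\le3e^{-2mu^2}.
\]
If $j''$ is the index of $g''$, the definition of $g''$ yields
\begin{equation}\label{select}
\EE(g'')+\sqrt{j''/m}\le\EE(g_j)+3\sqrt{j/m}+2U.
\end{equation}
Finally, let $U'$ be the larger of the absolute deviations of the error rates of $g'$ and $g''$ on the third block from $R(g')$ and $R(g'')$. Then $\PP(U'>u)\le4e^{-cNu^2}$, and
\begin{equation}\label{evaluate}
|r-\rho|\le\min\{\EE(g'),\EE(g'')\}+U'.
\end{equation}
Together these bounds prove the inequality. Complete convergence follows from Proposition~\ref{approx} by fixing $n$ with $\rho_n-\rho<\epsilon/3$.
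\end{proof}

\begin{proof}[Proof of Corollary~\ref{cross}]
Apply Theorem~\ref{complete} with $n=k+1$, and apply the bound for $\Delta$ to the whole sample.
For large $N$, outside an event of probability at most $C\exp(-cN^{1/3})$, the numbers $|\wh\rho_N-\rho|$ and $|\wh\rho_{n,N}-\rho_n|$ for $n\le k+1$ are all at most $N^{-1/3}/2$.
By Remark~\ref{line}, this forces $\wh k=k$ for large $N$.
In that case $\wh v$ is the estimator computed with the true $k$, which converges completely to $(c_1,\dots,c_k)$ by \cite[Theorem 4.5]{JN}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
For $\wh\rho_{n,N}$, use Lemmas~\ref{vc} and~\ref{local} together with $\E|\wh R_N(g^*)-\rho|\le N^{-1/2}$.
For $\wh\rho_N$ and $\alpha=0$, integrate the bound of Theorem~\ref{complete}.

Let $\alpha>0$; again we may assume $n\le N$. Apply Lemma~\ref{local} to $\T_{2^j}$ on the first block. Apply it again on the second block to the finite class of candidates, whose VC dimension is at most $\ell_N=\log_2(\lceil\log_2N\rceil+1)$. This gives
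\begin{equation}\label{holdout}
\E\,\EE(g')\le9(\rho_n-\rho)+C(V_n/N)^\gamma+C(\ell_N/N)^\gamma .
\end{equation}
Since $\gamma>1/2$, the last term is $o(N^{-1/2})$. The claim follows from \eqref{evaluate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{normal}]
In both cases $\EE(g')$ and $\EE(g'')$ tend to zero in probability, by \eqref{select} and \eqref{holdout}; the latter also holds for $\alpha=0$.
By \eqref{dis}, so do $\mu(g'\ne g^*)$ and $\mu(g''\ne g^*)$.
Let $r^*$ be the error rate of $g^*$ on the third block. Chebyshev's inequality, conditional on the first two blocks, gives
\[
r-r^*=\min\{\EE(g'),\EE(g'')\}+o_{\PP}(N^{-1/2}).
\]
It remains to show that the minimum is $o_{\PP}(N^{-1/2})$. In case (b), this follows from \eqref{holdout}.

In case (a), let $j_0$ be the least $j$ with $\rho_{2^j}=\rho$. By \eqref{select}, $j''$ is bounded in probability, and $j''\ge j_0$ with probability tending to one.
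So it suffices to treat $g_j$ for a fixed $j\ge j_0$.
Choose a nonrandom $\bar g\in\T_{2^j}$ with $\EE(\bar g)\le1/N$. With $\wh\EE$ computed on the first block,
\[
\EE(g_j)\le1/N+|\wh\EE(g_j)-\EE(g_j)|+|\wh\EE(\bar g)-\EE(\bar g)|.
\]
For any $\sigma\in(0,1)$, both classifiers lie in $\{g\mid\mu(g\ne g^*)\le\sigma^2\}$ with probability tending to one, by \eqref{dis}.
Apply \eqref{maximal} with $S=\R^d$ and $b=1$, and let $N\to\infty$ and then $\sigma\to0$. This gives $\EE(g_j)=o_{\PP}(N^{-1/2})$.

The normal limit holds because $N\wh R_N(g^*)$ is binomial with parameters $N$ and $\rho(P)$.
\end{proof}

\section{Measurability of the estimators}\label{appB}
Given $v$ and $b$, choose rational $v_i,b_i$ with $\|v_i-v\|\le i^{-2}$ and $1/i\le b_i-b\le2/i$. For a coordinate split, take $v_i=v$.
The indicators of $\{v_i\cdot x\le b_i\}$ converge pointwise to that of $\{v\cdot x\le b\}$.
Restricting $\T_n$ to trees with rational coefficients therefore changes neither $\rho_n$ nor any empirical minimum.
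We enumerate these trees and always choose the first minimizer, and in step 2 of Definition~\ref{est} the least index. All estimators and suprema above are then measurable. The vector $\wh v$ is chosen as in \cite[Appendix B]{JN}.

\section{Additional proofs: lower bounds}\label{appC}
We use the second moment method for mixtures \cite{IS}.
Let $h$ be a random vector in a real Hilbert space, with finitely many values and the same law as $-h$. Throughout this appendix a prime denotes an independent copy. Put
\[
\chi_h(t)=\E e^{t\langle h,h'\rangle}-1=\sum_{k=2,4,\dots}\frac{t^k}{k!}\left\|\E h^{\otimes k}\right\|^2 .
\]
The series shows that, for $|\lambda|\le1$ and any bounded linear map $T$,
\begin{equation}\label{contract}
\chi_h(\lambda t)\le\lambda^2\chi_h(t),\qquad\chi_{Th}(t)\le\chi_h(\|T\|^2t).
\end{equation}

\begin{definition}\label{hard}
A {\em design} on $\R^d$ consists of a compactly supported probability measure $\nu$ and a random Borel function $h:\R^d\to\{-1,0,1\}$ with finitely many realizations and the same law as $-h$. We regard $h$ as an element of $L^2(\nu)$.

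Given independent copies $h_1,\dots,h_K$, let $s(x)$ be the first nonzero value among $h_1(x),\dots,h_K(x)$, or $0$ if there is none.
We call $\T_n$ {\em hard at level $t$} if, for some design and some $K\ge1$, the following hold.
\begin{enumerate}
\item $\chi_h(t)\le K^{-2}$ and $\E\,\nu(s=1)\ge1/16$.
\item For every realization of $s$, some tree takes the value $2$ exactly on $\{s=-1\}$, up to a $\nu$-null set. This tree still belongs to $\T_n$ after a new root, with a coordinate split and one new leaf, is placed above it.
\end{enumerate}
\end{definition}

A design in a lower dimension is regarded as a design on $\R^d$ by adding zero coordinates.

\begin{lemma}\label{reduce}
If $\T_n$ is hard at level $t$, then every estimator has maximal mean absolute error at least $c\min\{1,(t/N)^\gamma\}$ on $\mathcal P_{n,\alpha}$.
\end{lemma}
\begin{proof}
Let $\epsilon=\min\{1/3,(t/(80N))^{1/(2+\alpha)}\}$. Choose a point $x_0$ that a coordinate split separates from the support of $\nu$.
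For a function $s$ with values in $\{-1,0,1\}$, define $P_s$ as follows. With probability $1-\epsilon^\alpha$, put $(X,Y)=(x_0,1)$. Otherwise draw $X$ from $\nu$, and draw $Y$ according to $\eta=\epsilon(1+2s)$.

We have $|\eta|\ge\epsilon$ almost surely and $\mu(|\eta|<1)\le\epsilon^\alpha$, so \eqref{margin} holds.
Thus $P_0\in\mathcal P_{n,\alpha}$, and $P_s\in\mathcal P_{n,\alpha}$ for every realization $s$ in Definition~\ref{hard}. Since $|1+2s|=1+2\cdot\1_{\{s=1\}}$,
\begin{equation}\label{gap}
\rho(P_0)-\rho(P_s)=\epsilon^{1+\alpha}\nu(s=1).
\end{equation}

Let $s_i$ be defined like $s$, using only $h_1,\dots,h_i$, and let $Q_i=\E P_{s_i}^{\otimes N}$. Thus $s_0=0$ and $s_K=s$.
Condition on $h_1,\dots,h_{i-1}$. Then $s_i=s_{i-1}+Mh_i$, where $M=\1_{\{s_{i-1}=0\}}$.
The density of $P_{s_i}$ with respect to $P_{s_{i-1}}$ is $1$ at $x_0$ and $1\pm2\epsilon Mh_i/(1\pm\epsilon)$ elsewhere, with the upper signs for $Y=1$.
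The inner product of two such densities in $L^2(P_{s_{i-1}})$ is the nonnegative number
\[
1+\frac{4\epsilon^{2+\alpha}}{1-\epsilon^2}\langle Mh_i,Mh_i'\rangle .
\]
Multiplication by $M$ has norm at most one. By \eqref{contract}, the $\chi^2$-divergence of the mixture over $h_i$ from $P_{s_{i-1}}^{\otimes N}$ is therefore at most
\[
\chi_h(5N\epsilon^{2+\alpha})\le\chi_h(t/16)\le(16K)^{-2}.
\]
The total variation distance is at most half the square root of this. Averaging over $h_1,\dots,h_{i-1}$ gives $\mathrm{TV}(Q_i,Q_{i-1})\le1/(32K)$, and hence $\mathrm{TV}(Q_K,Q_0)\le1/32$.

Suppose that $\widetilde\rho$ has maximal error $\epsilon^{1+\alpha}r$. Let $F$ be $(\rho(P_0)-\widetilde\rho)/\epsilon^{1+\alpha}$, truncated to $[0,1]$.
By \eqref{gap}, the mean of $F$ is at most $r$ under $Q_0$ and at least $1/16-r$ under $Q_K$. These means differ by at most $1/32$, so $r\ge1/64$.
\end{proof}

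The next lemma supplies the factor $d$. It combines the familiar device of placing copies in independent subspaces with one additional random split.

\begin{lemma}\label{dimension}
Let $(\nu,h)$ be a design on $\R^p$, $p\ge0$, with $\chi_h(t)\le1$, and let $B\ge1$ be an integer.
Draw $x$ from $\nu$ and $k,l$ uniformly from $\{1,\dots,B\}$, independently. Identify $(x,k,l)$ with $(e_k\otimes(1,x),e_l)\in\R^{B(p+2)}$, where the $e_k$ are the standard basis vectors of $\R^B$. Put
\[
H(x,k,l)=\omega_lh_k(x),
\]
where the $h_k$ are copies of $h$, the $\omega_l$ are uniform signs, and all are independent. Then $\chi_H(Bt/2)\le\chi_h(t)$.

Moreover, for halfspaces $A_1,\dots,A_B$ of $\R^p$, the condition $x\in A_k$ is a single halfspace split. So is any condition on $k$ alone or on $l$ alone.
\end{lemma}
\begin{proof}
Put $\zeta=B^{-1}\sum_l\omega_l\omega_l'$ and $\chi=\chi_h(t)$. Then $B\langle H,H'\rangle=\zeta\sum_k\langle h_k,h_k'\rangle$. By \eqref{contract},
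\[
1+\chi_H(Bt/2)=\E[1+\chi_h(t\zeta/2)]^B\le\E e^{\chi B\zeta^2/4}\le(1-\chi/2)^{-1/2}\le1+\chi .
\]
The second inequality holds because the even moments of $\sqrt B\zeta$ are at most those of a standard normal variable.
For the last assertions, note that a linear function of $e_k\otimes(1,x)$ can equal an arbitrary affine function of $x$ for each $k$.
\end{proof}

Let $\psi=\1_{[0,1/2)}-\1_{[1/2,1)}$. For a finitely supported array $\theta$ on $\Z^2\times\Z$, define
\[
(T\theta)(x,y)=\sum_{a,b}\theta_{a,b}\,\psi(y-a\cdot x-b)\qquad(x\in[0,1]^2,\ y\in\R).
\]
Let $\nu_L$ be the uniform distribution on $[0,1]^2\times[0,4L]$. The following Bessel inequality is in the spirit of ridgelet analysis \cite{Can}.

\begin{lemma}\label{bessel}
As a map from $\ell^2(\Z^3)$ to $L^2(\nu_L)$, $T$ satisfies $\|T\|^2\le7/L$.
\end{lemma}
\begin{proof}
The Fourier transform of $T\theta$ in $y$ is $\wh\psi(\xi)\sum_ae^{-2\pi i\xi a\cdot x}\Theta_a(\xi)$, where $\Theta_a(\xi)=\sum_b\theta_{a,b}e^{-2\pi ib\xi}$.
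For $\xi\ne0$, the sum over $a$ has period $1/|\xi|$ in both coordinates of $x$.
Cover $[0,1]$ by whole periods of total length at most $1+1/|\xi|$. Orthogonality and Plancherel's theorem give
\[
\int_{[0,1]^2}\int_\R|T\theta|^2\,dy\,dx\le\int_\R G(\xi)\sum_a|\Theta_a(\xi)|^2\,d\xi,\qquad G(\xi)=|\wh\psi(\xi)|^2(1+1/|\xi|)^2 .
\]
Since $|\wh\psi(\xi)|=2\sin^2(\pi\xi/2)/(\pi|\xi|)$, we have $G\le\pi^2$ for $|\xi|\le1$ and $G\le16/(\pi\xi)^2$ for $|\xi|\ge1$.
Hence $\sum_{k\in\Z}G(\xi+k)\le2\pi^2+16/3<28$ almost everywhere.
Each $\Theta_a$ has period one and $\int_0^1|\Theta_a|^2=\sum_b\theta_{a,b}^2$, so the integral is at most $28\|\theta\|^2$. Divide by $4L$.
\end{proof}

Random paths with exponential intersection tails in $\Z^3$ were constructed by Benjamini, Pemantle and Peres \cite{BPP}. Such unpredictable paths were applied to detection problems in \cite{ACHZ}.
We prove the version that we need, following the construction of H\"aggstr\"om and Mossel \cite{HM}.

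\begin{lemma}\label{path}
For each $L\ge1$ there is a random sequence $a_1,\dots,a_L$ in $\{0,\dots,L\}^2$, nondecreasing in both coordinates, such that $J=\#\{i\mid a_i=a_i'\}$ satisfies $\E(1+1/2200)^J\le2$.
\end{lemma}
\begin{proof}
Let $U_{j,l}$ $(j\ge0,\ l\ge1)$ be independent and uniform on $[0,1]^2$. Put
\[
\xi_i=\frac17\sum_{j\ge0}2^{-j/4}U_{j,\lceil i/2^j\rceil}\in[0,1]^2,\qquad a_i=\lfloor\xi_1+\dots+\xi_i\rfloor,
\]
with the floor taken in each coordinate.
For $i\ge0$ and $k\ge1$, the set $\{i+1,\dots,i+k\}$ contains a block $\{(l-1)2^j+1,\dots,l2^j\}$ with $2^j\ge k/4$.
The corresponding $U_{j,l}$ does not affect $a_1,\dots,a_i$, and it enters $\xi_1+\dots+\xi_{i+k}$ with coefficient $2^{3j/4}/7$.
Conditioning on all the other variables, we obtain, for every $z$,
\[
\PP(a_{i+k}=z\mid a_1,\dots,a_i)\le49\cdot2^{-3j/2}\le400k^{-3/2}.
\]
The sum of the right side over $k\ge1$ is less than $1100$.
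Condition on the sequence $a'$ and sum over the gaps between $r$ meeting times. This gives $\E\binom Jr\le1100^r$, and the binomial theorem completes the proof.
\end{proof}

\begin{proposition}\label{famI}
For family {\rm(I)} with $d\ge3$ and $n\ge8$, $\T_n$ is hard at level $cdn$.
\end{proposition}
\begin{proof}
We take $K=1$. First let $n\ge32$, and let $L$ be the largest power of two with $32L\le n$.
Take the path of Lemma~\ref{path} and independent uniform signs $\sigma_i$. Let $\theta$ equal $\sigma_i$ at $(a_i,i)$ for $1\le i\le L$, and vanish elsewhere. Consider the design $(\nu_L,h)$ with
\[
h=T\theta=\sum_{i=1}^L\sigma_i\psi(y-a_i\cdot x-i).
\]
By \eqref{contract} and Lemmas~\ref{bessel} and~\ref{path},
\[
\chi_h(L/280)\le\chi_\theta(1/40)=\E[\cosh(1/40)]^J-1\le1 .
\]

The path is nondecreasing and $x\in[0,1]^2$. Hence the $3L$ planes
\[
y=a_i\cdot x+i+u\qquad(1\le i\le L;\ u=0,\tfrac12,1)
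\]
are weakly ordered from bottom to top over $[0,1]^2$, and they lie between heights $0$ and $4L$.
So the summands of $h$ have disjoint supports, $h$ takes values in $\{-1,0,1\}$, and $\nu_L(h=1)=\nu_L(h=-1)=1/8$.
Binary search among these planes, repeating some if necessary, gives a complete tree of depth $\log_2L+2$. On each of its leaves, $h$ is almost everywhere constant. This proves the claim for $d=3,4$.

For $d\ge5$, apply Lemma~\ref{dimension} with $B=\lfloor d/5\rfloor$.
The trees for $h_1,\dots,h_B$ merge, node by node, into one tree of the same depth. On each of its leaves, $H$ is $\omega_l$ times a function of $k$.
A split on $\omega_l$, followed by a split on $k$, isolates $\{H=-1\}$.
With the new root, the depth is $\log_2L+5\le\log_2n$. The set $\{H=1\}$ has mass $1/8$, and the level is $BL/560\ge cdn$.

For $8\le n<32$, let $h$ be a uniform sign on $\R^0$, so that $\chi_h(1)=\cosh1-1\le1$. Apply Lemma~\ref{dimension} with $B=\lfloor d/2\rfloor$.
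With the new root, the depth is $3$. The expected mass of $\{H=1\}$ is $1/2$, and the level is $B/2\ge cdn$.
\end{proof}

\begin{proposition}\label{famII}
For family {\rm(II)} with $d\ge9$ and $n\ge8$, $\T_n$ is hard at level $cdn\log_2(2n)$.
\end{proposition}
\begin{proof}
For $n<18$, use Proposition~\ref{famI}. Otherwise put $K=\lfloor(n-2)/8\rfloor\ge2$.
Let $\theta$ be a uniform sign placed at a uniform point $(a,b)$ of $\{1,\dots,K\}^3$, and consider $(\nu_K,h)$ with $h=T\theta$.
By \eqref{contract} and Lemma~\ref{bessel},
\[
\chi_h\left(\tfrac17K\log K\right)\le\frac{\cosh(\log K)-1}{K^3}\le K^{-2}.
\]
Embed $\R^3$ in $\R^9$ by the monomials of degrees one and two.
Put $z=y-a\cdot x-b$. Up to a null set, $\{h\ne0\}$ is $\{z(z-1)\le0\}$, which is a halfspace of $\R^9$. Inside it, the split $z\le1/2$ determines $h$.

If $d\ge11$, replace $h$ by the design $H$ of Lemma~\ref{dimension} with $B=\lfloor d/11\rfloor$.
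In either case, $\chi_h(cdK\log K)\le K^{-2}$, the set $\{h\ne0\}$ is one halfspace, and three further levels of splits isolate $\{h=-1\}$ inside it.
Testing the supports of $h_1,\dots,h_K$ in turn therefore isolates $\{s=-1\}$. With the new root, the tree has at most $8K+2\le n$ leaves.

Let $p$ be the probability that $h$ is nonzero at a given point. For each slope $a$, at most one value of $b$ covers the point, so $p\le1/K$. Also $\int p\,d\nu=1/(4K)$. By symmetry,
\[
\E\,\nu(s=1)=\frac12\int[1-(1-p)^K]\,d\nu\ge\frac K4\int p\,d\nu=\frac1{16}.\qedhere
\]
\end{proof}

\begin{proposition}\label{famIII}
For family {\rm(III)} with $n\ge8$ and $d\ge(\log_2n)^2$, $\T_n$ is hard at level $cn\log_2(2d)$.
\end{proposition}
\begin{proof}
Take $K=1$ and $\nu$ uniform on $\{-1,1\}^d$. Let $h_0=\sigma x_I$, where $\sigma$ is a uniform sign and $I$ is uniform on a fixed set of $\lceil d/2\rceil$ coordinates.
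Then $\chi_{h_0}(t)=(\cosh t-1)/\lceil d/2\rceil$, which is at most $2$ at $t=\log(2d)$.
By \eqref{contract}, $\chi_{h_0}(t_0)\le1/450$ for $t_0=\log(2d)/30$. This proves the claim for $n<2^{18}$.

Otherwise put $\ell=\lfloor\log_2n\rfloor-2$ and $q=\lfloor d/(2\ell)\rfloor$, so that $q\ge\ell/2\ge8$.
From the remaining coordinates form $\ell$ disjoint groups of size $q$.
To construct $h_{j+1}$, choose $I$ uniformly from group $j+1$, and use independent copies of $h_j$ on $\{x_I=1\}$ and on $\{x_I=-1\}$.
Then $h_\ell$ is computed by a coordinate tree with $2^{\ell+1}\le n-1$ leaves, and $\nu(h_\ell=1)=1/2$.
It remains to show that $\chi_{h_\ell}(2^\ell t_0)\le1$.

For a random vector $u$, put $b_k(u)=\|\E u^{\otimes k}\|/\sqrt{k!}$, so that $b_k(u)^2=\E\langle u,u'\rangle^k/k!$. Let
\[
u_j=\sqrt{2^jt_0}\,h_j,\qquad A_j=b_2(u_j)^2,\qquad B_j=\sum_{k\ge4}b_k(u_j)^2 .
\]
Odd moments vanish, so $\chi_{h_j}(2^jt_0)=A_j+B_j$.
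Take independent copies $u^{(1)},u^{(2)}$ of $u_j$, and put $v=(u^{(1)},u^{(2)})$ and $w=(u^{(1)}+u^{(2)})/\sqrt2$.
Two copies of $u_{j+1}$ choose the same coordinate $I$ with probability $1/q$. Their inner product then has the law of $\langle v,v'\rangle$, and otherwise it has the law of $\langle w,w'\rangle$. Hence
\[
b_k(u_{j+1})^2=q^{-1}b_k(v)^2+(1-q^{-1})b_k(w)^2 .
\]
Write $b_k=b_k(u_j)$ and $\beta_k=\sum_{0<i<k}b_i^2b_{k-i}^2$. Then $\beta_2=0$ and $\sum_k\beta_k=(A_j+B_j)^2$.
The binomial theorem gives $b_k(v)^2=2b_k^2+\beta_k$. The triangle and Cauchy--Schwarz inequalities give
\[
b_k(w)\le2^{-k/2}\sum_{i=0}^k\binom ki^{1/2}b_ib_{k-i}\le2^{1-k/2}b_k+\sqrt{\beta_k}.
\]
In particular, $b_2(w)\le b_2$, and $b_k(w)^2\le b_k^2/2+2\beta_k$ for $k\ge4$. Therefore
\[
A_{j+1}\le(1+1/q)A_j,\qquad B_{j+1}\le\tfrac34B_j+3(A_j+B_j)^2 .
\]
The first inequality gives $A_j\le e^2/450<1/48$ for $j\le\ell$. The second then gives $B_j\le1/48$ by induction. Thus $A_\ell+B_\ell\le1$.
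\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Lemma~\ref{reduce} and Propositions~\ref{famI}--\ref{famIII} give the lower bound $c\min\{1,(V_n/N)^\gamma\}$.

For the other term, fix a smooth compactly supported density for $X$, and take $\eta\equiv2/3$ or $\eta\equiv2/3+1/(6\sqrt N)$.
Both distributions belong to $\mathcal P_{n,\alpha}$, since $\kappa\ge2$. Their overlaps differ by $1/(12\sqrt N)$, and the $\chi^2$-divergence between the two laws of the sample is at most $e^{1/20}-1$.
Le Cam's two-point bound gives $cN^{-1/2}$.

Finally, we make the densities in Lemma~\ref{reduce} smooth. That proof uses finitely many distributions with a common marginal $\mu$, each with an optimal tree.
The splits of these trees and the level sets of the functions $\eta$ generate a finite partition of $\R^d$. Choose a point in each cell of positive mass.
Raise the split thresholds slightly, so that no chosen point changes side or lies on a boundary.
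Move the mass of each cell to a smooth bump around its chosen point, keeping the values of $\eta$.
If the bumps are small enough, they are disjoint and each tree is constant on each bump.
The trees remain optimal and the law of $\eta(X)$ is unchanged, so $\rho$ and \eqref{margin} are preserved.
The new observations arise from the old ones by a fixed randomization, so the lower bound still holds.
\end{proof}

\end{document}
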